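# An exact trade-off between stability and local speed of Newton-type steps for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton projection methods for the split feasibility problem (SFP) are globalized by ensuring that no iteration increases the distance to any solution. We determine what this safeguard costs when the projection is only semismooth. A step is called $D$-stable if, on every solvable SFP, it multiplies the distance to each solution by at most $D\ge1$. It may evaluate the projection at $k$ points, and at points outside the set it may use all local information about the projection. We consider problems whose $m\times n$ matrix has norm at most one, whose projection is semismooth at the solution, and whose Newton matrices are at least $\sigma^2I$ in a punctured neighborhood of it. For known $\sigma\in(0,1)$, $n\ge 2k+1$ and $m\ge n+2k$, the best worst-case local contraction factor of a deterministic $D$-stable step is exactly
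$$\max\Big\{0,\ \frac{1-\sqrt{D^2-1}\,\sinh 2k\psi}{\cosh 2k\psi}\Big\},\qquad \psi=\operatorname{artanh}\sigma .$$
The lower bound holds on problems that one unsafeguarded Newton step solves exactly, and it extends to randomized steps in high dimension. For $D=1$ the optimal factor is attained without derivatives. For products of cones in Hilbert space, Fejér monotone methods are at best linearly convergent per evaluation in the worst case, even with unlimited memory.

**Keywords** Split feasibility problem · Generalized Jacobian · Newton projection method · Fejér monotonicity · Lower complexity bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Let $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
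$$x\in C\quad\text{with}\quad Ax\in Q .$$
Many methods for it use the merit function of [2] and its gradient,
$$f(x)=\tfrac12\|Ax-P_Q(Ax)\|^2,\qquad g(x)=A^T(Ax-P_Q(Ax)),$$
where $P_Q$ is the projection onto $Q$.

In [3], Byrne proposed the CQ algorithm, which is the projected gradient method for $f$. In [4], Qu, Wang and Xiu used regularized Newton steps based on the matrices
$$G=A^T(I-V)A,\qquad V\in\partial P_Q(Ax),\tag{1.1}$$
where $\partial P_Q$ is Clarke's generalized Jacobian. Following Solodov and Svaiter [5], they use the Newton point to construct a separating hyperplane and then project onto it. The iterates are therefore Fejér monotone [4, Lemma 3.5]: on every solvable problem,
$$\|x^{i+1}-z\|\le\|x^i-z\|\quad\text{for every solution } z.\tag{1.2}$$
Their global convergence theorem rests on this inequality.

Their superlinear rate [4, Theorem 4.5] requires a regular solution and four local assumptions. One of these follows from semismoothness. Another, called (A3), can hold for the problems studied here only if $Ax^*$ lies in the relative interior of $Q$ (Remark 5.2). The plain Newton method needs only semismoothness and uniformly nonsingular matrices [6]. For related problems, Xiao et al. [7] and Themelis and Patrinos [8] accept Newton-type steps without the projection, and so give up (1.2). This raises the question whether better parameters, trial points or hyperplanes could retain both (1.2) and Newton's local estimate $\|x^+-x^*\|=o(\|x-x^*\|)$.

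We show that no step with a number of evaluations independent of the dimension can do so, and we find the exact loss. Consider any procedure that maps $x$ to $x^+$ using $k$ local evaluations of $P_Q$ and that satisfies $\|x^+-z\|\le D\|x-z\|$ for all solutions $z$ of all problems. On the $\sigma$-regular problems of Definition 2.2, with $\sigma$ known, $n\ge2k+1$ and $m\ge n+2k$, the best local contraction factor that such a procedure can guarantee is
$$E_k(\sigma,D)=\max\Big\{0,\ \frac{1-\sqrt{D^2-1}\,\sinh 2k\psi}{\cosh 2k\psi}\Big\},\qquad\psi=\operatorname{artanh}\sigma.\tag{1.3}$$
For $D=1$, this is the Chebyshev bound of the conjugate gradient method for condition number $\sigma^{-2}$. We attain it with values of $P_Q$ alone, so under (1.2) generalized Jacobians do not improve the worst case at all. For $D>1$, Newton's estimate can be guaranteed exactly when $D\tanh 2k\psi\ge1$.

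Exact lower bounds are known for linear equations [9] and for projections onto two affine subspaces [10]. They do not allow Jacobians, which would disclose the whole problem. Lower bounds that allow all local information go back to [11]; see also [12], and the result of Jang and Ryu [13] on higher derivatives in fixed point computation. Those instances hide the solution from every method. In ours the solution is the origin, and one Newton step finds it. The difficulty is to rule out other solutions from which that step would move away.

Several tools are borrowed. Revealing one direction per evaluation is an idea from [11], the use of random directions follows [14], and the measure in Lemma 3.1 is of the kind that makes the conjugate gradient bound sharp [15]. Our algorithm applies the cyclic Chebyshev iteration of Golub and Varga [16] to nonlinear projections. Its analysis resembles the descent argument for projected overrelaxation [17], and it ends with an aggregated halfspace, as in surrogate projection methods [18]. Related accelerated rates are known for subspaces [19] and, locally, for smooth manifolds [20].

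Section 2 defines the problem class and the admissible steps. Section 3 proves the lower bound, and Sect. 4 gives an algorithm attaining it. Section 5 treats the algorithms of [4] with arbitrary regularization parameters, and then methods with unlimited memory in Hilbert space. Section 6 discusses the scope of the results.

## 2 Regular problems, stable steps and their properties

Throughout, $0<\sigma<1$ and $\psi=\operatorname{artanh}\sigma$, so that
$$\cosh\psi=(1-\sigma^2)^{-1/2},\qquad e^{-2\psi}=\frac{1-\sigma}{1+\sigma}.$$
After scaling $A$ and $Q$ by a common factor, we assume $\|A\|\le1$. We use three known facts.

**Proposition 2.1**

(i) ([21]) *Every $V\in\partial P_Q(y)$ is symmetric and satisfies $0\preceq V\preceq I$.*

(ii) ([22]) *If $y\in Q$ and $K$ is the tangent cone of $Q$ at $y$, then $P_Q(y+h)=y+P_K(h)+o(\|h\|)$.*

(iii) ([23]) *If $Q$ is a cone, then $q=P_Q(y)$ if and only if $q\in Q$, $\langle y-q,q\rangle=0$, and $\langle y-q,q'\rangle\le0$ for all $q'\in Q$. In particular, $P_Q$ is positively homogeneous.*

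**Definition 2.2** The SFP is *$\sigma$-regular* at a solution $x^*$ if the following hold.

(R1) $P_Q(Ax^*+h)-Ax^*-Vh=o(\|h\|)$ as $h\to0$, uniformly over $V\in\partial P_Q(Ax^*+h)$.

(R2) For all $x\ne x^*$ in a neighborhood of $x^*$ in $\mathbb R^n$, every matrix (1.1) satisfies $G\succeq\sigma^2I$.

Condition (R1) is semismoothness at $Ax^*$. By (R2), every limit of these Newton matrices as $x\to x^*$ is positive definite, which is the regularity condition in [4, Corollary 4.7]. We write $x^N=x-G^{-1}g(x)$ for the Newton point.

**Proposition 2.3**

(i) *Suppose that the SFP is $\sigma$-regular at $x^*$. Then $x^*$ is the only point with $Ax^*\in Q$, and $x^N-x^*=o(\|x-x^*\|)$. The tangent cone $K$ of $Q$ at $Ax^*$ satisfies*
$$\operatorname{dist}(Av,K)\ge\sigma\|v\|\quad\text{for all }v\in\mathbb R^n.\tag{2.1}$$

(ii) *If $Q$ is a cone and $x^*=0$, then (R1) holds. If (R2) also holds, then $x^N=0$ for every $x\neq0$.*

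*Proof* (i) By (R1), $g(x)=G(x-x^*)+o(\|x-x^*\|)$. Together with (R2), this gives the estimate for $x^N$ and
$$\langle g(x),x-x^*\rangle\ge(\sigma^2-o(1))\|x-x^*\|^2 .$$
Thus $x^*$ is isolated in the convex set $A^{-1}Q$, and hence is its only point. Put $x=x^*+tv$, divide by $t^2$ and let $t\downarrow0$. Proposition 2.1(ii) gives $\langle Av-P_K(Av),Av\rangle\ge\sigma^2\|v\|^2$. The left side equals $\operatorname{dist}(Av,K)^2$.

(ii) Homogeneity gives $P_Q'(y)y=P_Q(y)$ wherever the derivative exists. Taking limits and convex combinations, we get $Vy=P_Q(y)$ for all $V\in\partial P_Q(y)$. This proves (R1) and $g(x)=Gx$. Since $\partial P_Q(ty)=\partial P_Q(y)$ for $t>0$, (R2) extends to all $x\ne0$. □

We now specify the available information. The data $A$, $C$ and $\sigma$ are known, and $Q$ is accessed through *calls* at arbitrary points $y\in\mathbb R^m$.

- If $y\notin Q$, the call returns the germ of $P_Q$ at $y$. Thus two sets give the same answer when their projections agree in a neighborhood of $y$. The answer determines $P_Q(y)$, the whole set $\partial P_Q(y)$, and all higher derivatives that exist.
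- If $y\in Q$, the call reports this fact.

The second rule is needed because the germ at the vertex of a cone determines the entire cone. All sets in Sect. 3 have interior points, so $I\in\partial P_Q(y)$ for $y\in Q$. On these sets, every call therefore supplies an element of the generalized Jacobian.

**Definition 2.4** A *step with $k$ calls* receives a point $x$, makes at most $k$ adaptively chosen calls, and returns a point $x^+$. It may use any measurable computation and may be randomized. For $D\geq 1$, it is *$D$-stable* if, for every solvable SFP and every $x$, almost surely
$$\|x^+-z\|\le D\|x-z\|\quad\text{for every solution }z.$$

An initial segment of any Fejér monotone method is a $1$-stable step. A method satisfying $\|x^{i+1}-z\|\le(1+\epsilon_i)\|x^i-z\|$ gives $D=\prod_i(1+\epsilon_i)$. No restriction is placed on trial points.

## 3 A family of cones and the lower bound

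In this section we construct two cones $Q\subset Q'$ that are hard to distinguish with $k$ calls. The first gives a $\sigma$-regular problem with solution $0$. The second gives a problem with a whole ray of solutions.

Fix $k\ge1$ and $0<\gamma<\sqrt{1-\sigma^2}$. Put $\Theta=T_{2k}(1/\gamma)$, where $T_{2k}$ is the Chebyshev polynomial of the first kind. Then
$$\Theta\downarrow\cosh 2k\psi\quad\text{as}\quad\gamma\uparrow\sqrt{1-\sigma^2}.\tag{3.1}$$

**Lemma 3.1** *There are positive numbers $\beta_1,\dots,\beta_{2k}$ and $\zeta_0=1,\zeta_1,\dots,\zeta_{2k}$ with the following properties. The symmetric tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $\beta_i$ has norm $\gamma$. With $\beta_0=\zeta_{-1}=0$,*
$$\zeta_i=\beta_i\zeta_{i-1}+\beta_{i+1}\zeta_{i+1}\quad(0\le i<2k),\qquad\sum_{j=0}^k\zeta_{2j}^2\le\Theta^2.\tag{3.2}$$

*Proof* Let $\ell_0,\dots,\ell_{2k}$ be the Lagrange polynomials for the nodes $t_i=\gamma\cos(i\pi/2k)$. The sign of $\ell_i(1)$ is $(-1)^i=T_{2k}(t_i/\gamma)$. Hence $\sum_i|\ell_i(1)|=\Theta$.

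For each $i$, place mass $|\ell_i(1)|/(2\Theta)$ at $t_i$ and the same mass at $-t_i$. This defines a symmetric probability measure $\rho$ with $2k+1$ atoms. Every even polynomial $\pi$ of degree at most $2k$ satisfies
$$|\pi(1)|\le\sum_i|\ell_i(1)|\,|\pi(t_i)|=\Theta\int|\pi|\,d\rho\le\Theta\|\pi\|_{L^2(\rho)}.\tag{3.3}$$

Let $\pi_0,\dots,\pi_{2k}$ be the orthonormal polynomials of $\rho$, with positive leading coefficients. Each has the parity of its index, and
$$t\pi_i=\beta_i\pi_{i-1}+\beta_{i+1}\pi_{i+1}\qquad(0\le i<2k)$$
with $\beta_1,\dots,\beta_{2k}>0$. The matrix $J$ represents multiplication by $t$ on $L^2(\rho)$, so its norm is $\gamma$.

The zeros of the $\pi_i$ lie in $[-\gamma,\gamma]$. Thus the numbers $\zeta_i=\pi_i(1)$ are positive, and they satisfy the recurrence. Applying (3.3) to $\pi=\sum_j\zeta_{2j}\pi_{2j}$ gives the last assertion. □

Let $n\ge2k+1$ and $m\ge n+2k$. Take $C=\mathbb R^n$, write $\mathbb R^m=\mathbb R^n\times\mathbb R^{m-n}$, and set $Ax=(x,0)$. We identify $x$ with $Ax$.

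A *frame* consists of orthonormal vectors $e_0,\dots,e_k$ in the first factor and orthonormal vectors $d_1,\dots,d_k$ in the second. The vector $e_0$ is fixed once and for all. Put
$$Y_j=\operatorname{span}\{e_0,\dots,e_j,d_1,\dots,d_j\},\qquad Z_j=\operatorname{span}\{e_j,\dots,e_k,d_j,\dots,d_k\}.$$

For $1\le j\le k$ let $a_j=\beta_{2j-1}e_{j-1}+\beta_{2j}e_j$. The coefficients of these vectors form a submatrix of $J$. Their Gram matrix $M$ is therefore tridiagonal with $M\preceq\gamma^2I$. In the Cholesky factorization $I-M=R^TR$, the matrix $R$ is nonsingular and upper bidiagonal. Define
$$b_j=\sum_iR_{ij}d_i,\qquad u_j=a_j+b_j,\qquad U_j=\operatorname{span}\{u_1,\dots,u_j\},\qquad\bar z=\sum_{j=0}^k\zeta_{2j}e_j .$$
The vectors $u_j$ are orthonormal, $U_j\subseteq Y_j$, and $u_i\in Z_j$ for $i>j$. Moreover,
$$\|P_{U_k}x\|\le\gamma\|x\|\quad(x\in\mathbb R^n),\qquad\langle\bar z,e_0\rangle=1,\qquad\|\bar z\|\le\Theta.\tag{3.4}$$

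**Lemma 3.2** *We have $\bar z=\sum_{j=1}^k\zeta_{2j-1}u_j+w$, where $w\in Z_k$, $w\perp U_k$ and $\|w\|\le\Theta$.*

*Proof* The recurrence (3.2) at odd indices gives $\langle\bar z,u_j\rangle=\zeta_{2j-1}$. Hence $w\perp U_k$ and $\|w\|\le\|\bar z\|$.

At even indices it gives $w\perp e_j$ for $j<k$. Consequently $w\perp a_j$, and then $w\perp b_j$, for $j<k$. The vectors $b_1,\dots,b_{k-1}$ have the same span as $d_1,\dots,d_{k-1}$. Since $w\in Y_k$, it follows that $w\in Z_k$. □

Choose $\delta>0$ with $\delta^2k\le1$ and $\delta\sum_{j\ge2}\zeta_{2j-1}\le\zeta_1/2$. For $0<\theta\le\sigma/8$ and $1\le j\le k$, define
$$Q_j=\Big\{t_1(u_1+\theta v)+\sum_{i=2}^jt_i(u_i+\delta u_1)\ :\ t_i\ge0,\ v\in\mathbb R^m,\ \|v\|\le1\Big\},\tag{3.5}$$
$$Q=Q_k,\qquad Q'=Q+\{t\bar z:t\ge0\}.$$
Each of these cones is generated by a compact convex set on which $\langle u_1,\cdot\rangle$ is positive, so each is closed. Each contains $u_1$ in its interior. The cone $Q_j$ depends only on the frame vectors of index at most $j$.

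Let $h=u_1-\delta\sum_{i=2}^ku_i$, so that $\|h\|\le2$. For fixed $j$ and $y\notin Q_j$, put
$$\nu(y)=\frac{y-P_{Q_j}(y)}{\operatorname{dist}(y,Q_j)},\qquad\kappa(y)=\frac{\theta\langle h,P_{Q_j}(y)\rangle}{1+\theta\langle h,\nu(y)\rangle},\qquad\Lambda(y)=\kappa(y)+\operatorname{dist}(y,Q_j).$$
The denominator of $\kappa$ is at least $1/2$.

**Lemma 3.3** *For $y\notin Q_j$ we have $\langle\nu(y),u_1\rangle\le-\theta$, $\kappa(y)\ge0$, and*
$$P_{Q_j}(y)\in\kappa(y)\nu(y)+U_j,\qquad y\in\Lambda(y)\nu(y)+U_j.\tag{3.6}$$

*Proof* By Proposition 2.1(iii), $\langle\nu,u_1+\theta\nu\rangle\le0$, which is the first claim.

Write $P_{Q_j}(y)$ as in (3.5). Each summand has a nonpositive inner product with $\nu$, and these inner products sum to zero. If $t_1>0$, then $\langle\nu,u_1+\theta v\rangle=0$, which forces $v=\nu$. If $t_1=0$, we may take $v=\nu$ as well.

Since $h\perp u_i+\delta u_1$ for $i\ge2$, we get $\langle h,P_{Q_j}(y)\rangle=t_1(1+\theta\langle h,\nu\rangle)$. Thus $\kappa=\theta t_1$, and (3.6) follows. □

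**Lemma 3.4** *If $\theta$ is sufficiently small, depending only on $\sigma$ and $\gamma$, then the problem $(C,A,Q)$ is $\sigma$-regular at $0$.*

*Proof* By Proposition 2.3(ii) and homogeneity, it suffices to verify (R2) at unit vectors $x$. Let $\Pi=I-P_{U_k}$ and
$$\Omega=\{y:\|y\|<2,\ \operatorname{dist}(y,Q)>\sigma/2\}.$$
For $q\in Q$ written as in (3.5), we have $t_1\le2\langle h,q\rangle\le4\|q\|$, so $\|\Pi q\|\le4\theta\|q\|$. By (3.4),
$$\operatorname{dist}(x,Q)\ge\|\Pi x\|-\|\Pi P_Q(x)\|>\sigma-4\theta\ge\sigma/2 .$$
Hence $x\in\Omega$.

On $\Omega$, the map $P_Q$ is bounded by $2$ and nonexpansive, and $\nu$ is Lipschitz with constant $4/\sigma$. By the formula for $\kappa$, the map $\Pi P_Q=\kappa\,\Pi\nu$ is Lipschitz on $\Omega$ with constant $c\theta$, where $c$ depends only on $\sigma$. Therefore every $V\in\partial P_Q(x)$ satisfies $\|V\Pi\|=\|\Pi V\|\le c\theta$.

Now $V=P_{U_k}VP_{U_k}+P_{U_k}V\Pi+\Pi V$. From (3.4) and $V\preceq I$ we obtain
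$$\langle v,Vv\rangle\le(\gamma^2+2c\theta)\|v\|^2\qquad(v\in\mathbb R^n).$$
It remains to choose $\theta$ with $\gamma^2+2c\theta\le1-\sigma^2$. □

Fix such a $\theta$. Then fix $\eta\in(0,1/2]$ with
$$2\eta<\delta\theta,\qquad4\eta\Theta<\zeta_1\theta.\tag{3.7}$$
None of these constants depends on $n$, $m$ or the frame. For $1\le j\le k$, call a point $y$ *$j$-blind* if
$$\|P_{Z_j}y\|\le\eta\operatorname{dist}(y,Y_{j-1}).$$

**Lemma 3.5** *A call at a $j$-blind point has the same answer for $Q_j$, $Q$ and $Q'$.*

*Proof* Since $Q_j\subseteq Q\subseteq Q'$, we may assume that the point $y$ is not in $Q_j$. By (3.6),
$$\Lambda(y)\ge\operatorname{dist}(y,Y_j)\ge\operatorname{dist}(y,Y_{j-1})-\|P_{Z_j}y\|\ge\tfrac12\operatorname{dist}(y,Y_{j-1}).$$
Also $\Lambda(y)>0$. For every $v\in Z_j$ orthogonal to $U_j$, it follows that
$$|\langle\nu(y),v\rangle|=\frac{|\langle y,v\rangle|}{\Lambda(y)}\le2\eta\|v\|.$$
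This applies to $v=u_i$ with $i>j$, and to $v=w$. Lemma 3.3 and (3.7) give
$$\langle\nu(y),u_i+\delta u_1\rangle\le2\eta-\delta\theta<0\qquad(i>j).\tag{3.8}$$
For $2\le i\le j$ the same inner product is nonpositive, because $u_i+\delta u_1\in Q_j$. By Lemma 3.2,
$$\bar z=\Big(\zeta_1-\delta\sum_{i\ge2}\zeta_{2i-1}\Big)u_1+\sum_{i\ge2}\zeta_{2i-1}(u_i+\delta u_1)+w,$$
and hence
$$\langle\nu(y),\bar z\rangle\le-\zeta_1\theta/2+2\eta\Theta<0.\tag{3.9}$$

The strict inequalities (3.8) and (3.9) persist for $y'$ near $y$. For such $y'$, the vector $y'-P_{Q_j}(y')$ has a nonpositive inner product with every element of $Q'$. Proposition 2.1(iii) shows that $P_{Q_j}(y')=P_Q(y')=P_{Q'}(y')$. □

We now choose the frame at random. For $l=1,\dots,k$ in turn, draw $e_l$ and $d_l$ independently. Each is uniform among the unit vectors of its factor that are orthogonal to the earlier frame vectors.

**Lemma 3.6** *There is a number $p(n,m)>0$, tending to $1$ as $\min\{n,m-n\}\to\infty$, with the following property. For every deterministic strategy making $k$ calls, the runs on $Q$ and $Q'$ coincide with probability at least $p(n,m)$.*

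*Proof* Consider an auxiliary run in which the $j$th call is answered according to $Q_j$. If necessary, extend the strategy arbitrarily to inconsistent answers. Let $y_1,\dots,y_k$ be the points called. Then $y_1,\dots,y_l$ depend only on frame vectors of index less than $l$.

Put $\eta'=\eta/\sqrt{2k}$. Let $p_{N,l}$ be the probability that a uniform unit vector in $\mathbb R^N$ has a projection of length at most $\eta'$ on a given $l$-dimensional subspace. If $N>l$, then $p_{N,l}>0$. Markov's inequality gives $p_{N,l}\ge1-l/(N\eta'^2)$.

Condition on the frame vectors of index less than $l$. The vectors $e_l$ and $d_l$ are drawn from subspaces of $Y_{l-1}^\perp$ of dimensions $n-l>l$ and $m-n-l+1>l$. In each of these subspaces, the components of $y_1,\dots,y_l$ span at most $l$ dimensions. With conditional probability at least $p_{n-l,l}\,p_{m-n-l+1,l}$, we thus have
$$\max\{|\langle y_j,e_l\rangle|,|\langle y_j,d_l\rangle|\}\le\eta'\operatorname{dist}(y_j,Y_{l-1})\le\eta'\operatorname{dist}(y_j,Y_{j-1})\qquad(j\le l).$$
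These inequalities hold for all $l$ with probability at least
$$p(n,m)=\prod_{l=1}^kp_{n-l,l}\,p_{m-n-l+1,l}.$$
In that event each $y_j$ is $j$-blind. By Lemma 3.5 and induction on $j$, the runs on $Q$ and $Q'$ both equal the auxiliary run. □

We can now prove the lower bound.

**Theorem 3.7** *Let $\sigma\in(0,1)$, $D\ge1$, $k\ge1$ and $\varepsilon>0$. For $n\ge2k+1$ and $m\ge n+2k$ there are numbers $p(n,m)>0$, tending to $1$ as $\min\{n,m-n\}\to\infty$, such that the following holds.*

*For every $D$-stable step with $k$ calls, there is a problem with $C=\mathbb R^n$, $A^TA=I$ and a cone $Q\subset\mathbb R^m$ that is $\sigma$-regular at $x^*=0$ and satisfies*
$$\limsup_{x\to x^*}\ \Pr\big\{\|x^+-x^*\|\ge(E_k(\sigma,D)-\varepsilon)\|x-x^*\|\big\}\ge p(n,m).$$
*If the step is deterministic, then on this problem*
$$\limsup_{x\to x^*}\frac{\|x^+-x^*\|}{\|x-x^*\|}\ge E_k(\sigma,D)-\varepsilon .$$
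*On the same problem, $x^N=x^*$ for every $x\ne x^*$.*

*Proof* Start at $x=se_0$ with $s>0$, and draw the frame independently of the random choices of the step. Apply Lemma 3.6 conditionally on those choices. With probability at least $p(n,m)$, the step returns the same point $x^+$ for $Q$ and $Q'$.

Let $\hat z=\bar z/\|\bar z\|$. Every point $st\hat z$ with $t\ge0$ solves the problem with $Q'$. Stability on that problem gives, almost surely on the above event,
$$\|x^+\|\ge st-\|x^+-st\hat z\|\ge s\big(t-D\|e_0-t\hat z\|\big).$$
Write $\Theta=\cosh\phi$ with $\phi>0$. By (3.4), $\langle e_0,\hat z\rangle\ge\operatorname{sech}\phi$, so
$$\frac{\|x^+\|}{\|x\|}\ge t-D\sqrt{(t-\operatorname{sech}\phi)^2+\tanh^2\phi}\qquad(t\ge0).$$
If $D>1$, take $t=\operatorname{sech}\phi+\tanh\phi/\sqrt{D^2-1}$. If $D=1$, let $t\to\infty$. In both cases,
$$\frac{\|x^+\|}{\|x\|}\ge\max\big\{0,\ \operatorname{sech}\phi-\sqrt{D^2-1}\,\tanh\phi\big\}.$$
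By (3.1), we can choose $\gamma$ so that the right side is at least $E_k(\sigma,D)-\varepsilon$.

For a fixed frame, let $F_i$ be the probability in the statement at the point $x=e_0/i$. We have shown that $\mathbb E F_i\ge p(n,m)$ for all $i$. Fatou's lemma, applied to $1-F_i$, gives $\mathbb E\limsup_iF_i\ge p(n,m)$. Hence some frame satisfies $\limsup_iF_i\ge p(n,m)$. For a deterministic step $F_i\in\{0,1\}$, so $F_i=1$ infinitely often.

The remaining assertions follow from Lemma 3.4 and Proposition 2.3(ii). □

## 4 Algorithm and its convergence rate

In this section we attain the factor (1.3). Replace $A$ and $Q$ by
$$\begin{pmatrix}A\\(I-A^TA)^{1/2}\end{pmatrix}\quad\text{and}\quad Q\times\mathbb R^n .$$
This preserves the solutions, the gradient $g$, the matrices (1.1) and $\sigma$-regularity. A call for the new set costs one call for $Q$. We may therefore assume $A^TA=I$.

The algorithm first builds a halfspace containing all solutions. It then moves toward the Newton point within a ball in which stability is guaranteed.

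**Algorithm 4.1**

Step 0. Given $x$, $\sigma$, $D$ and $k$, set $q_{-1}=q_0=Ax$ and
$$\tau_j=\frac{\sinh(j+1)\psi}{\sinh\psi},\qquad\omega_j=1+\frac{\tau_{j-2}}{\tau_j},\qquad c_j=\frac{\tau_j\cosh(2k-j)\psi}{\cosh2k\psi}.$$

Step 1. For $j=1,\dots,2k$, compute
$$y_j=\omega_jq_{j-1}+(1-\omega_j)q_{j-2},\qquad q_j=\begin{cases}P_Q(y_j),&j\text{ odd},\\AA^Ty_j,&j\text{ even}.\end{cases}$$

Step 2. Form
$$H=\Big\{z\in\mathbb R^n:\sum_{j\text{ odd}}c_j\langle y_j-q_j,Az-q_j\rangle\le0\Big\}.$$
If $H$ is empty, return $x$. Otherwise set $\bar x=P_H(x)$.

Step 3. If $D>1$ and $Ax\notin Q$, choose a matrix $G$ as in (1.1). If it is nonsingular, let $\hat x$ be the projection of $x^N$ onto the closed ball with center $\bar x$ and radius $\sqrt{D^2-1}\,\|x-\bar x\|$. In all other cases set $\hat x=\bar x$.

Step 4. Return $x^+=P_C(\hat x)$.

Since $\tau_{-1}=0$, we have $y_1=Ax$. The first call thus supplies everything needed in Step 3, and the algorithm makes $k$ calls. For $D=1$ it uses no Jacobian.

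**Lemma 4.2** *Algorithm 4.1 is $D$-stable.*

*Proof* Let $z$ be a solution of an arbitrary SFP. Each term in the sum defining $H$ is nonpositive at $z$, so $z\in H$. Consequently $\|x-\bar x\|^2+\|\bar x-z\|^2\le\|x-z\|^2$. By the Cauchy–Schwarz inequality,
$$\|x^+-z\|\le\|\hat x-z\|\le\sqrt{D^2-1}\,\|x-\bar x\|+\|\bar x-z\|\le D\|x-z\|.\qquad\square$$

**Lemma 4.3** *Suppose that $Q$ is a cone with $\operatorname{dist}(Av,Q)\ge\sigma\|v\|$ for all $v$, and let $x\ne0$. Then the normal vector $\bar g=\sum_{j\text{ odd}}c_jA^T(y_j-q_j)$ of $H$ is nonzero, and*
$$\|\bar x\|\le\|x\|\operatorname{sech}2k\psi,\qquad\|x-\bar x\|\ge\|x\|\tanh2k\psi .$$

*Proof* Let $\alpha=\cosh\psi$. By the hypothesis and Proposition 2.1(iii), $\|P_Q(Av)\|\le\|v\|/\alpha$. For $q\in Q$ and $v=A^Tq$, we have $\|v\|^2=\langle Av,q\rangle\le\langle P_Q(Av),q\rangle$. Hence
$$\alpha\|A^Tq\|\le\|q\|\qquad(q\in Q).\tag{4.1}$$

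Put $\hat q_j=\tau_jq_j$ and $\hat n_j=\tau_j(y_j-q_j)$. The identity $\tau_j+\tau_{j-2}=2\alpha\tau_{j-1}$ turns Step 1 into
$$\hat q_j+\hat n_j=2\alpha\hat q_{j-1}-\hat q_{j-2},\qquad\hat q_{-1}=0,\quad\hat q_0=Ax.\tag{4.2}$$
Both $\hat q_j$ and $\hat q_{j-2}$ lie in the cone onto which $y_j$ is projected, namely $Q$ or the range of $A$. Therefore $\langle\hat n_j,\hat q_j-\hat q_{j-2}\rangle\ge0$. Define
$$\mathcal E_j=\|\hat q_j\|^2+\|\hat q_{j-1}\|^2-2\alpha\langle\hat q_j,\hat q_{j-1}\rangle .$$
By (4.2), $\mathcal E_{j-1}-\mathcal E_j=\langle\hat n_j,\hat q_j-\hat q_{j-2}\rangle$. Thus $\mathcal E_{2k}\le\mathcal E_0=\|x\|^2$.

Let $\xi_j=A^T\hat q_j$. We have $\hat q_{2k}=A\xi_{2k}$ and $\hat q_{2k-1}\in Q$, so (4.1) yields
$$\|\xi_{2k}-\alpha\xi_{2k-1}\|^2\le\mathcal E_{2k}\le\|x\|^2.\tag{4.3}$$
Applying $A^T$ to (4.2) and solving the recurrence gives
$$\xi_j=\tau_jx-\sum_{i=1}^j\tau_{j-i}A^T\hat n_i .$$
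Here $A^T\hat n_i=0$ for even $i$. Since $\tau_j-\alpha\tau_{j-1}=\cosh j\psi$, we obtain
$$\xi_{2k}-\alpha\xi_{2k-1}=(x-\bar g)\cosh2k\psi .$$
By (4.3), $\|x-\bar g\|\le\|x\|\operatorname{sech}2k\psi<\|x\|$. In particular, $\langle\bar g,x\rangle>0$.

Finally, $\langle y_j-q_j,q_j\rangle=0$ for all $j$, so $H=\{z:\langle\bar g,z\rangle\le0\}$. Hence $\bar x$ is the shortest vector on the line $x+\mathbb R\bar g$. This gives $\|\bar x\|\le\|x-\bar g\|$ and $\|x-\bar x\|^2=\|x\|^2-\|\bar x\|^2$, which prove both inequalities. □

The next theorem does not require $Q$ to be a cone.

**Theorem 4.4** *In every dimension, and on every problem that is $\sigma$-regular at $x^*$, Algorithm 4.1 satisfies*
$$\limsup_{x\to x^*}\frac{\|x^+-x^*\|}{\|x-x^*\|}\le E_k(\sigma,D).$$

*Proof* After a translation, $x^*=0$. It suffices to consider a sequence $x\to0$ along which $x/s\to v$, where $s=\|x\|$.

Let $K$ be the tangent cone of $Q$ at $0$. By Proposition 2.1(ii) and induction on $j$, the vectors $y_j/s$ and $q_j/s$ converge to those produced by Step 1 for the set $K$ and the starting point $v$. By (2.1), Lemma 4.3 applies to that run. Its halfspace has a nonzero normal, so $\bar x/s$ converges to the corresponding projection $\bar v$, and
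$$\|\bar v\|\le\operatorname{sech}2k\psi,\qquad\|v-\bar v\|\ge\tanh2k\psi .$$
Since $\|x^+\|\le\|\hat x\|$, this settles the case $D=1$.

Let $D>1$. By Proposition 2.3(i) and (R2), Step 3 uses the Newton point for all small $s$, and $x^N=o(s)$. Therefore
$$\|x^+\|\le\|x^N\|+\max\big\{0,\ \|x^N-\bar x\|-\sqrt{D^2-1}\,\|x-\bar x\|\big\}.$$
Divide by $s$ and pass to the limit. □

Combining Theorems 3.7 and 4.4 with Lemma 4.2 gives the exact value.

**Corollary 4.5** *Let $n\ge2k+1$ and $m\ge n+2k$. Then*
$$\min\ \sup\ \limsup_{x\to x^*}\frac{\|x^+-x^*\|}{\|x-x^*\|}=E_k(\sigma,D),$$
*where the minimum is over deterministic $D$-stable steps with $k$ calls and the supremum is over $\sigma$-regular problems. Such a step can satisfy $\|x^+-x^*\|=o(\|x-x^*\|)$ on all these problems if and only if*
$$D>1\quad\text{and}\quad k\ge\frac{\operatorname{artanh}(1/D)}{2\operatorname{artanh}\sigma}.\tag{4.4}$$

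In particular, one call suffices exactly when $D\ge(1+\sigma^2)/(2\sigma)$. Table 1 evaluates (4.4) for some other parameters.

**Table 1** Least number of calls for a $D$-stable superlinear step

| | $D=1$ | $D=1.01$ | $D=1.1$ | $D=2$ | $D=10$ |
|---|---|---|---|---|---|
| $\sigma=0.5$ | $\infty$ | 3 | 2 | 1 | 1 |
| $\sigma=0.1$ | $\infty$ | 14 | 8 | 3 | 1 |
| $\sigma=0.01$ | $\infty$ | 133 | 77 | 28 | 6 |

## 5 Consequences for Fejér monotone methods

The regularization parameter in [4, Sect. 4] depends on a supremum over a ball, which is not local information. We first show that such information does not help the algorithms of [4] on our cones.

For $C=\mathbb R^n$ and exactly solved subproblems, Algorithms 3.1 and 3.8 of [4] have the form
$$y^i=x^i-\lambda_i(G_i+\mu_iI)^{-1}g(x^i),\qquad x^{i+1}=x^i-s_ig(y^i),\tag{5.1}$$
where $G_i=A^T(I-V_i)A$, $\mu_i>0$ and $\lambda_i,s_i\ge0$. The rate analysis there takes $V_i\in\partial P_Q(Ax^i)$, and Algorithm 3.8 takes $V_i=0$.

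**Proposition 5.1** *Let $N\ge1$ and $\varepsilon>0$. There is a problem with $C=\mathbb R^{4N+1}$, $\sigma$-regular at $0$, with the following property. For every $s>0$, every sequence (5.1) with $x^0=se_0$ and $V_i\in\partial P_Q(Ax^i)\cup\{0\}$ satisfies*
$$\|x^N\|\ge(\operatorname{sech}4N\psi-\varepsilon)\|x^0\|,$$
*however the parameters are chosen. Here $x^N$ denotes the $N$th iterate.*

*Proof* Use the construction of Sect. 3 with $k=2N$ and any frame. Let $X_j=\operatorname{span}\{e_0,\dots,e_j\}$. A nonzero $x\in X_{j-1}$, with $1\le j\le k$, is $j$-blind and lies outside $Q$. By Lemma 3.5, (3.6) and (3.9),
$$g(x)\in X_j,\qquad\langle g(x),\bar z\rangle\le0.\tag{5.2}$$
These statements also hold for $x=0$.

Let $\Pi_j=I-P_{Y_j}$. For $y$ near such a nonzero $x$, (3.6) gives
$$\Pi_jP_Q(y)=\frac{\kappa(y)}{\Lambda(y)}\,\Pi_jy,$$
and the scalar factor is Lipschitz near $x$. For $v\in Y_j$, it follows that $\|\Pi_jP_Q'(y)v\|=O(\|\Pi_jy\|)$ at points of differentiability. This tends to zero as $y\to x$. Hence every $V\in\partial P_Q(x)$ maps $Y_j$ into itself, and the corresponding $G$ maps $X_j$ into itself. The same is true for $V=0$.

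Induction using (5.2) now gives, for $i<N$,
$$y^i\in X_{2i+1},\qquad x^{i+1}\in X_{2i+2},\qquad\langle x^{i+1},\bar z\rangle\ge\langle x^i,\bar z\rangle\ge s .$$
The last inequality also keeps the iterates nonzero. Thus $\|x^N\|\ge s/\Theta$, and (3.1) completes the proof. □

**Remark 5.2** There is no conflict with [4, Theorem 4.5]. Let $r(x)=x-P_C(x-g(x))$ and $\varrho=\|r(x)\|^t$, where $0<t<1$. Assumption (A3) of that theorem requires
$$S(x)=\sup_{0<\|u\|\le\varrho}\frac{\|P_Q(Ax+u)-P_Q(Ax)-Vu\|}{\|u\|}$$
to tend to zero along the iterates.

Consider any problem that is $\sigma$-regular at $x^*=0$. As $x\to0$ with $x\ne0$, we have $\|x-g(x)\|\le(1-\sigma^2+o(1))\|x\|$. Hence $\|r(x)\|\ge(\sigma^2-o(1))\|x\|$, and so $\|x\|=o(\varrho)$. Taking $u=\pm\varrho v$ with $\|v\|=1$ and using Proposition 2.1(ii), we get
$$\liminf_{x\to0}S(x)\ge\tfrac12\|P_K(v)+P_K(-v)\| .$$
The right side is positive if $v\in K$ and $-v\notin K$. For a nonterminating run, (A3) therefore forces $K$ to be a subspace, which means that $Ax^*$ lies in the relative interior of $Q$.

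We next allow a method to remember all earlier answers. Let
$$\mathcal X=\bigoplus_{k\ge1}\mathbb R^{n_k},\qquad\mathcal Y=\bigoplus_{k\ge1}\mathbb R^{2n_k}$$
be Hilbert direct sums. Take $C=\mathcal X$, and let $A$ act by $x\mapsto(x,0)$ in each block. In a *product problem*, $Q$ consists of all $y\in\mathcal Y$ whose $k$th block lies in a given closed convex cone $Q^{(k)}$ for every $k$. One call returns the answers for all blocks.

**Theorem 5.3** *For every $\sigma\in(0,1)$ there are dimensions $n_k$ and a point $x^0\in\mathcal X$ with the following property. Consider a possibly randomized method that starts at $x^0$, computes $x^k$ from its first $k$ calls, and is almost surely Fejér monotone on every product problem. Then there is a product problem, each block of which is $\sigma$-regular at $0$, on which almost surely*
$$\liminf_{k\to\infty}\|x^k\|^{1/k}\ge\frac{1-\sigma}{1+\sigma}.$$
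*The unique solution of this problem is $0$, and one blockwise Newton step from $x^0$ reaches it.*

*Proof* In block $k$, use the construction of Sect. 3 for $k$ calls, with $\Theta\le2\cosh2k\psi$. Choose $n_k$ so large that $p(n_k,2n_k)\ge1-2^{-k}$. Draw the frames independently, and let the $k$th block of $x^0$ be $e_0/k$.

Fix $k$, and condition on the other frames and on the random choices of the method. The $k$th blocks of its first $k$ calls then form a deterministic strategy. By Lemma 3.6, with probability at least $1-2^{-k}$ the point $x^k$ is unchanged when the cone in block $k$ is replaced by its enlargement $Q'$.

Regard the vector $\bar z$ of that block as an element of $\mathcal X$. Fejér monotonicity on the modified problem gives $\|x^k-t\bar z\|\le\|x^0-t\bar z\|$ for all $t\ge0$. Squaring, dividing by $t$ and letting $t\to\infty$, we obtain $\langle x^k,\bar z\rangle\ge\langle x^0,\bar z\rangle=1/k$. Hence
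$$\|x^k\|\ge\frac1{2k\cosh2k\psi}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $k$. By Fubini's theorem, it does so for some fixed choice of the frames. Taking $k$th roots gives the bound. The last assertion follows from Proposition 2.3 in each block. □

The constant in Theorem 5.3 is sharp. Lemmas 4.2 and 4.3 do not use finite dimensionality. Applying Algorithm 4.1 with $D=1$ and the successive budgets $1,2,3,\dots$ therefore gives a Fejér monotone method. On these product problems, its relative error after $k$ calls is at most $\exp(-2k\psi+O(\sqrt k))$.

## 6 Concluding remarks

Corollary 4.5 determines how far the local estimate of a Newton projection step can be improved at regular semismooth solutions. If (1.2) is retained, the optimal worst-case factor with $k$ calls is $\operatorname{sech}2k\psi$, and Jacobians do not lower it. If distances may grow by a factor $D>1$, one Jacobian and the number of calls in (4.4) restore the superlinear estimate, without assumption (A3) of [4].

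The lower bound requires a dimension that grows linearly with $k$. In a fixed dimension, it does not exclude that a Fejér monotone sequence eventually becomes superlinear, for example by accumulating halfspaces or by avoiding the bad starting directions. Theorem 5.3 excludes this only in infinite dimension. Algorithm 4.1 needs $\sigma$ as an input, and for general sets we have proved only its stability and its local rate. The optimal factor for unknown $\sigma$, or for $n\le2k$, is not determined here.
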